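# Gaussian Mean Field Variational Inference Undercovers In Distribution, but Only Down to the Cauchy Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian linear regression, Mean Field Variational Inference (MFVI) is known to overestimate the average predictive variance on the training inputs. We ask how often its credible interval contains the regression function at an in-distribution test point. For correlated Gaussian inputs and large samples, the interval undercovers at every level. The loss has a sharp limit. For every design, dimension and spherical prior, at a Gaussian test point with the training covariance, an interval of $z\ge1$ standard deviations covers with probability at least $\frac2\pi\arctan z$. The worst case of a nominal 95% interval is therefore about 70%. The proof rests on an extremal property of the Cauchy law for two dependent Gaussian quadratic forms, which holds exactly when $z\ge 1$. We also give a finite-sample version for fresh inputs, with a sharp threshold in the effective dimension. Tuning a cold posterior to fit the exact variances lowers the worst case to 54%. Replacing the MFVI variances by their average guarantees 91%.

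## 1 Introduction

MFVI approximates a posterior by the product distribution closest to it in reverse KL divergence. Its intervals for individual parameters can be arbitrarily too short. Odgers, Riegler, Swaroop and Fortuin (2026) showed that predictions behave differently. In conjugate Bayesian Linear Regression (BLR), the MFVI predictive variance is at least the exact one on average over the training inputs.

This suggests that MFVI error bars are safe on In-Distribution (ID) data. However, each error bar is used at a single input, and surplus width at one input does not make up for missing width at another. We therefore ask: *how often does an MFVI error bar contain the truth at an ID test point?*

**Illustrative example.** Take two standardised Gaussian features with correlation $\rho$, and a large training set. At a random test point, the ratio of the MFVI variance to the exact variance is $1+\rho\cos2\phi$, with $\phi$ a uniform angle. The ratio has mean one. Yet as $\rho\to1$, the coverage of the 95% interval falls to about 81%. With many strongly correlated features, the ratio becomes the square of a standard normal variable. The standardised prediction error is then Cauchy, and the coverage is about 70%. Theorem 3.5 shows that no design is worse.

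**The price of cooling.** Odgers et al. explain the Cold Posterior Effect (CPE) as a correction for excess ID variance. In the high-dimensional example, the temperature that best fits the exact variances in least squares is indeed cold, at $T=1/3$. The temperature that restores 95% coverage is $T\approx42$.

**Contributions.**

- We prove a sharp Cauchy bound for a pair of arbitrarily dependent Gaussian quadratic forms, and find its exact range of validity. It gives the worst-case ID coverage of MFVI.
- We prove a finite-sample bound for fresh Gaussian inputs. A uniform guarantee exists precisely when the ratio of effective dimension to sample size stays bounded below one.
- We determine which fixed temperatures are safe, and show that a band of constant width has a much stronger guarantee than the MFVI band.

## 2 Related Work

**Variational Inference.** The closest work is Odgers et al. (2026), whose variance inequality we use. Harvey, Pleiss and Hughes (2026) extend it to a family of low-rank plus diagonal covariances. Both results compare average variances on the training set, which by itself implies no lower bound on coverage (Section 5.1). Underestimation in parameter space is studied by Wang and Titterington (2005) and Margossian and Saul (2023). Lee, Deb and Mukherjee (2025) derive limit laws and credible intervals for linear functionals under weak posterior dependence. We place no restriction on the dependence. Averaging Bayesian coverage over inputs goes back to Wahba (1983) and Nychka (1988).

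**Ratios of Gaussian forms.** Hájek (1962) and Mickey and Brown (1966) use concavity to bound the Behrens–Fisher statistic by a Student law. Their argument gives Theorem 3.4 when the true variance is constant, and we borrow it as our first step. Here the true and reported variances are functions of the same test point. This dependence makes the bound false for $z<1$, and handling it is the main work. Exact Cauchy laws for other dependent Gaussian ratios appear in Drton and Xiao (2016) and Pillai and Meng (2016).

**Random design.** Mourtada and Rosasco (2022) bound the expected ridge variance by a leave-one-out argument, with a factor that depends on a bound for the inputs. Lemma 3.6 is a Gaussian counterpart. It depends only on the sample size and the effective dimension, and is exact in the flat-prior limit.

## 3 MFVI Undercovers, but Only Down to the Cauchy Law

**Problem Statement.** Let $y=\theta^\top x+\epsilon$, with $\theta\sim N(0,\alpha^{-1}I_P)$ and $\epsilon\sim N(0,\sigma^2)$. The training data are $\mathcal D=(X,Y)$, where $X\in\mathbb R^{N\times P}$ is nonzero. Put $\lambda=\alpha\sigma^2$ and $\hat\Gamma=X^\top X/N$. Throughout, $\xi$ is a standard normal variable and $g$ is an independent standard normal vector.

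**The two posteriors.** The exact posterior is $N(\mu,\Sigma)$ and the MFVI posterior is $N(\mu,S^*)$, where

$$\Sigma=\sigma^2(\lambda I+X^\top X)^{-1},\qquad \mu=\sigma^{-2}\Sigma X^\top Y,\qquad S^*=\big(\operatorname{diag}\Sigma^{-1}\big)^{-1}.$$

Odgers et al. (2026, Theorem 3.7) prove that

$$\operatorname{Tr}(\hat\Gamma\Sigma)\le\operatorname{Tr}(\hat\Gamma S^*).\tag{1}$$

As in their theory, we study the noiseless prediction $\theta^\top x$ and the ratio $R(x)=x^\top S^*x/x^\top\Sigma x$.

**Coverage.** Define

$$h(r)=\Pr(\xi^2\le r),\qquad F(z)=\tfrac2\pi\arctan z .$$

The function $h$ is increasing and strictly concave on $[0,\infty)$. The value $F(z)=\mathbb E\,h(z^2g_1^2)$ is the probability that a standard Cauchy variable lies in $[-z,z]$.

The MFVI interval $\mu^\top x\pm z\sqrt{x^\top S^*x}$ has nominal level $h(z^2)$. For a test point independent of $\theta$ given $\mathcal D$, its actual coverage is

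$$c(z)=\Pr\Big(|(\theta-\mu)^\top x|\le z\sqrt{x^\top S^*x}\ \Big|\ \mathcal D\Big)=\mathbb E_x\,h\big(z^2R(x)\big).\tag{2}$$

This does not depend on $Y$.

### 3.1 Theoretical Analysis of Coverage

We first show that undercoverage is the rule in large samples, and then bound it. All proofs are in Appendix A.

**MFVI undercovers for correlated Gaussian inputs.** In large samples $R(x)$ has mean one. Since $h$ is concave, any variation in $R(x)$ costs coverage.

**Proposition 3.1.** *Fix $P,\alpha,\sigma$ and a positive definite, non-diagonal matrix $\Gamma$ with correlation matrix $K$. Suppose that $\hat\Gamma\to\Gamma$ as $N\to\infty$, and let $x\sim N(0,\hat\Gamma)$ or $x\sim N(0,\Gamma)$. Then for every $z>0$,*

$$c(z)\longrightarrow \mathbb E\,h\big(z^2\,g^\top Kg/\|g\|^2\big)<h(z^2).$$

**The worst case lies in a one-parameter family.** For Gaussian test points, (2) compares two quadratic forms in the same vector. Their dependence can be reduced to a single number. Let $C$ be a standard Cauchy variable independent of $\xi$, and put

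$$V_\gamma(z)=\Pr\big(|\sqrt{1-\gamma^2}\,\xi+\gamma C|\le z\big),\qquad 0\le\gamma\le1 .$$

These are Voigt laws, running from the normal law at $\gamma=0$ to the Cauchy law at $\gamma=1$.

**Lemma 3.2 (Reduction to Voigt laws).** *For positive semidefinite $A,B$ of trace one and every $z>0$,*

$$\Pr(\xi^2\,g^\top Bg\le z^2\,g^\top Ag)\ge\min_{0\le\gamma\le1}V_\gamma(z).$$

*The right side is the infimum over all such pairs in all dimensions.*

**The Cauchy law is extremal exactly from one standard deviation onwards.** It remains to minimise over $\gamma$. At $z=1$ this is delicate, because $\partial_\gamma V_\gamma(1)$ has a double zero at $\gamma=1$. We find its sign through an exact identity.

**Lemma 3.3 (Monotonicity).** *If $z\ge1$, then $V_\gamma(z)$ decreases in $\gamma$ to $V_1(z)=F(z)$. If $0<z<1$, then $V_\gamma(z)<F(z)$ for all $\gamma<1$ close enough to one.*

Normalising the traces and combining the two lemmas gives the following inequality.

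**Theorem 3.4 (Cauchy bound).** *Let $A,B$ be nonzero positive semidefinite matrices and put $\tau=\operatorname{Tr}B/\operatorname{Tr}A$. If $z\ge\sqrt\tau$, then*

$$\Pr(\xi^2\,g^\top Bg\le z^2\,g^\top Ag)\ge F(z/\sqrt\tau).$$

*The bound is best possible at each value of $z/\sqrt\tau\ge1$. At each value in $(0,1)$ it fails for some $A,B$.*

**MFVI has a sharp coverage floor for data with the empirical covariance.** Inequality (1) says that $\tau\le1$ for MFVI. This gives our main result.

**Theorem 3.5.** *Let $x\sim N(0,\hat\Gamma)$. For all $N,P,X,\alpha,\sigma$ and all $z\ge1$,*

$$c(z)\ge\tfrac2\pi\arctan z .$$

*For each such $z$, the right side is the infimum of $c(z)$ over all regression problems.*

Rescaling $x$ does not change $R(x)$. The theorem therefore also holds for centred elliptical test points with shape matrix $\hat\Gamma$, however heavy their tails. The lower bound applies to any Gaussian approximation that has mean $\mu$ and satisfies (1).

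**The floor survives for fresh inputs.** Now let $x_1,\dots,x_N,x$ be independent draws from $N(0,\Gamma)$, with $\Gamma$ positive definite. Define the mean field effective dimension $d$ and a factor $\kappa$ by

$$d=\sum_{p=1}^P\frac{N\Gamma_{pp}}{\lambda+N\Gamma_{pp}},\qquad \kappa=1-\frac{d+1}{N}.$$

We always have $d<P$, and we allow $P>N$.

**Lemma 3.6 (Variance at fresh inputs).** *If $\kappa>0$, then, averaging over both $X$ and $x$,*

$$\mathbb E[x^\top\Sigma x]\le\frac{\sigma^2d}{N-d-1}\le\frac1\kappa\,\mathbb E[x^\top S^*x].$$

A correction to (1) is necessary here. For $2\le P<N-1$ and $\lambda\to0$, the exact variance has mean $\sigma^2P/(N-P-1)$. This exceeds the MFVI mean $\sigma^2P/(N-2)$.

**Theorem 3.7.** *Write $\bar c(z)=\mathbb E_X\,c(z)$.*

*(a) If $\kappa>0$ and $t=z\sqrt\kappa$, then*

$$\bar c(z)\ge\begin{cases}\frac2\pi\arctan t,& t\ge4/3,\\[2pt] 0.44\,t,& 0<t<4/3.\end{cases}$$

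*(b) Let $\underline c_N(u,z)$ be the infimum of $\bar c(z)$ over all $P,\Gamma,\alpha,\sigma$ with $d\le uN$. If $0<u<1$ and $z\sqrt{1-u}>4/3$, then*

$$\lim_{N\to\infty}\underline c_N(u,z)=\tfrac2\pi\arctan\big(z\sqrt{1-u}\big).$$

*For every $z>0$, the lower limit of $\underline c_N(u,z)$ is positive when $0<u<1$, and the limit is zero when $u\ge1$.*

For example, the limiting worst case of a 95% interval at $u=1/2$ is about 60%. When $\hat\Gamma=\Gamma$, the ratio $d/N$ is the average MFVI predictive variance divided by $\sigma^2$. The guarantee thus disappears when the uncertainty that MFVI reports reaches the noise level.

## 4 Cold Posteriors Lower the Floor

**Fitting variances and securing coverage need different temperatures.** At temperature $T$, the MFVI posterior is $N(\mu,TS^*)$ and the coverage is $c(z\sqrt T)$. One of the criteria used by Odgers et al. selects

$$T_{\rm ls}=\arg\min_T\ \mathbb E_x\big(T\,x^\top S^*x-x^\top\Sigma x\big)^2 .$$

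**Corollary 4.1.** *Let $x\sim N(0,\hat\Gamma)$.*

*(a) Let $\beta=h(z^2)\ge1/2$. A fixed temperature $T$ gives coverage at least $\beta$ in every regression problem if and only if $T\ge z^{-2}\tan^2(\pi\beta/2)$.*

*(b) For $z\ge\sqrt3$, the infimum of $c(z\sqrt{T_{\rm ls}})$ over all regression problems is $F(z/\sqrt3)$.*

**Averaging the variances is a cheaper repair.** MFVI supplies enough variance in total, but can allocate it badly across inputs. Put $\bar s^2=\operatorname{Tr}(\hat\Gamma S^*)$, which needs only the column norms of $X$. The band $\mu^\top x\pm z\bar s$ has the same mean squared width as the MFVI band.

**Proposition 4.2.** *For any test distribution with $\mathbb E\,xx^\top=\hat\Gamma$, the band $\mu^\top x\pm z\bar s$ has coverage at least $1-1/(3z^2)$.*

The table gives rounded values of these bounds.

| Nominal level | 95% | 99% |
|---|---|---|
| MFVI, exact worst case | 70.0% | 76.4% |
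| MFVI at $T_{\rm ls}$, exact worst case | 53.9% | 62.3% |
| Constant width, lower bound | 91.3% | 95.0% |
| Smallest safe fixed temperature | 42.0 | 611 |

## 5 Beyond Gaussian Data

### 5.1 Pathological example: one pair of outliers

Theorem 3.5 needs some assumption on the shape of the test distribution. Let $P=2$ and let $N\ge4$ be even. Take the inputs $\pm(M,M)$ once each, and the inputs $\pm(1,-1)$ each $N/2-1$ times. At the latter points,

$$R(x)=\frac{\lambda+2N-4}{\lambda+N-2+2M^2},$$

which tends to zero as $M\to\infty$. For a test point drawn from the training set itself, the limiting coverage is at most $2/N$ at every level, although (1) holds.

### 5.2 Log-concave inputs

The Cauchy rate of decay holds for a much larger class of inputs.

**Proposition 5.1.** *There is a universal constant $C_0$ such that $c(z)\ge1-C_0/z$ whenever $x$ is centred and log-concave with covariance $\hat\Gamma$.*

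### 5.3 Non-Gaussian noise and parameters

For wider intervals, the sharp bound needs only the second moments of the model to be correct.

**Proposition 5.2.** *Fix $X$. Suppose that $\theta$ and the noise vector are centred and uncorrelated, with covariances $\alpha^{-1}I$ and $\sigma^2I$. Define $\mu$ and $S^*$ as before, and let $x\sim N(0,\hat\Gamma)$ be independent of $(\theta,Y)$. For $z\ge3.2$,*

$$\Pr\Big(|(\theta-\mu)^\top x|\le z\sqrt{x^\top S^*x}\Big)\ge F(z).$$

In particular, the temperatures of Corollary 4.1(a) remain safe, on average over $Y$, at all levels $\beta\ge0.81$.

## 6 Conclusion

Overestimating the average predictive variance does not make MFVI intervals conservative. For Gaussian inputs it limits their undercoverage, and the limit is the Cauchy law. Our results concern the regression function with fixed hyperparameters. We have not determined the exact worst case for MFVI when $z<1$, or when $t<4/3$ in Theorem 3.7. The best constant for log-concave inputs is also open.

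## Appendix A. Proofs of Results

### A.1 MFVI undercovers for correlated Gaussian inputs

*Proof of Proposition 3.1.* Let $D=\operatorname{diag}\Gamma$. Then $N\Sigma/\sigma^2\to\Gamma^{-1}$ and $NS^*/\sigma^2\to D^{-1}$. Writing $x=\hat\Gamma^{1/2}g$ or $x=\Gamma^{1/2}g$, we get

$$R(x)\to g^\top\Gamma^{1/2}D^{-1}\Gamma^{1/2}g\,/\,\|g\|^2 .$$

The matrix in the numerator has the same eigenvalues as $K$. Rotational invariance and bounded convergence give the stated limit.

The limiting ratio has mean $\operatorname{Tr}K/P=1$, and it is not constant because $K\ne I$. Jensen's inequality for $h$ is therefore strict. ∎

### A.2 The worst case lies in a one-parameter family

*Proof of Lemma 3.2.* The probability equals $\mathbb E\,h(z^2g^\top Ag/g^\top Bg)$, which is concave in $A$. Since $A$ is a convex combination of rank-one projections, we may assume $A=ee^\top$ with $\|e\|=1$.

For $r\ge0$, put $M_r=ee^\top-rB$. This matrix has trace $1-r$. It has at most one positive eigenvalue, because its quadratic form is nonpositive on $e^\perp$.

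Let $\ell(r)$ be the positive part of the largest eigenvalue of $M_r$. The function $\ell$ is convex, with $\ell(0)=1$ and $\ell(1)\in[0,1]$. Define

$$\gamma=\sqrt{\ell(1)},\qquad L(r)=1-(1-\gamma^2)r .$$

The affine function $L$ agrees with $\ell$ at $0$ and $1$. By convexity, $\ell\le L$ on $[0,1]$ and $\ell\ge L$ on $[1,\infty)$.

We claim that for all $r>0$ with $r\ne1$,

$$\Pr(g^\top M_rg\ge0)\ge\Pr\big(L(r)g_1^2\ge r\gamma^2\big).\tag{3}$$

Note that $r\gamma^2=L(r)+r-1$. If $L(r)\le0$, the right side of (3) is zero, since $L(r)$ and $\gamma$ cannot both vanish when $r\neq1$.

Suppose instead that $L(r)>0$. Then $\ell(r)>0$: for $r<1$ the trace of $M_r$ is positive, and for $r>1$ we have $\ell\ge L$. In an eigenbasis of $M_r$,

$$g^\top M_rg=\ell(r)g_1^2-Q,$$

where $Q\ge0$ is independent of $g_1$ and has mean $\ell(r)+r-1$. Jensen's inequality gives

$$\Pr(g^\top M_rg\ge0)=1-\mathbb E\,h\Big(\frac{Q}{\ell(r)}\Big)\ge1-h\Big(1+\frac{r-1}{\ell(r)}\Big)\ge1-h\Big(1+\frac{r-1}{L(r)}\Big).$$

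The last step holds because $(r-1)(\ell(r)-L(r))\ge0$. This proves (3).

Now put $r=\xi^2/z^2$ in (3) and average over $\xi$:

$$\Pr\big(\xi^2g^\top Bg\le z^2(e^\top g)^2\big)\ge\Pr\big(\xi^2(1-\gamma^2+\gamma^2/g_1^2)\le z^2\big).\tag{4}$$

Let $\xi'$ be another independent standard normal variable. Given $g_1$, the variable $\sqrt{1-\gamma^2}\,\xi+\gamma\xi'/g_1$ is centred normal with variance $1-\gamma^2+\gamma^2/g_1^2$. Since $\xi'/g_1$ is Cauchy, the right side of (4) equals $V_\gamma(z)$.

For sharpness, work in dimension $k$ with $A=e_1e_1^\top$ and $B=(1-\gamma^2)A+\gamma^2I/k$. As $k\to\infty$ we have $\|g\|^2/k\to1$, so the probability tends to $V_\gamma(z)$. ∎

### A.3 The Cauchy law is extremal exactly from one standard deviation onwards

*Proof of Lemma 3.3.* The function $V_\gamma(z)$ is continuous in $\gamma\in[0,1]$. Let $0<\gamma<1$ and $\eta=1-\gamma^2$. Fourier inversion gives

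$$V_\gamma(z)=\frac2\pi\int_0^\infty\frac{\sin zt}{t}\,e^{-\gamma t-\eta t^2/2}\,dt .$$

Hence $\partial_\gamma V_\gamma(z)=-\frac2\pi\Delta(z)$, where

$$\Delta(z)=\int_0^\infty(1-\gamma t)\sin(zt)\,e^{-\gamma t-\eta t^2/2}\,dt .$$

**Step 1: an identity for $\Delta(1)$.** Put $\zeta=\gamma-i$ and

$$J_k=\int_0^\infty t^ke^{-\zeta t-\eta t^2/2}\,dt,\qquad n_k=|J_k|^2,\qquad J_{k+1}\overline{J_k}=p_k+iq_k ,$$

with $p_k,q_k$ real. Integration by parts gives

$$\zeta J_0+\eta J_1=1,\qquad \zeta J_k+\eta J_{k+1}=kJ_{k-1}\quad(k\ge1).\tag{5}$$

Multiply the second identity by $\overline{J_k}$ and separate real and imaginary parts:

$$kp_{k-1}=\gamma n_k+\eta p_k,\qquad kq_{k-1}=n_k-\eta q_k .\tag{6}$$

Taking squared moduli in (5) at $k=1$ gives

$$n_0=(1+\gamma^2)n_1+\eta^2n_2+2\eta(\gamma p_1-q_1).\tag{7}$$

We have $\Delta(1)=\operatorname{Im}(J_0-\gamma J_1)$. Multiplying inside by $\overline{\zeta J_0+\eta J_1}=1$ and using $\eta+\gamma^2=1$, we get

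$$\begin{aligned}\Delta(1)&=n_0-\gamma p_0-q_0\\&=\eta^2n_2+\eta(\gamma p_1-q_1)\\&=\tfrac12\eta^2\,(n_2+\gamma p_2+q_2).\end{aligned}\tag{8}$$

The second line uses (7) and (6) at $k=1$. The third uses (6) at $k=2$.

**Step 2: the terms in (8) are positive.** We derive a product formula of the classical Nicholson type. Keep $\eta$ fixed, and for $a,b>0$ put

$$W(a,b)=\Big|\int_0^\infty t^2e^{-(a-ib)t-\eta t^2/2}\,dt\Big|^2 .$$

At $(a,b)=(\gamma,1)$ we have $W=n_2$, $\partial_aW=-2p_2$ and $\partial_bW=-2q_2$.

Write $W$ as a double integral over $s,t>0$, and substitute $w=st$ and $y=s-t$. The Jacobian is $s+t=\sqrt{y^2+4w}$, so

$$W(a,b)=\int_{\mathbb R}\int_0^\infty w^2\,e^{iby-\eta y^2/2-\eta w}\,\frac{e^{-a\sqrt{y^2+4w}}}{\sqrt{y^2+4w}}\,dw\,dy .$$

Insert the standard identity

$$\frac{e^{-ar}}{r}=\frac1{\sqrt\pi}\int_0^\infty v^{-1/2}e^{-vr^2-a^2/(4v)}\,dv .$$

The resulting triple integral converges absolutely. Integrating over $w$ and $y$ gives

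$$W(a,b)=\int_0^\infty\frac{2}{(\eta+4v)^3\sqrt{v(v+\eta/2)}}\exp\Big(-\frac{a^2}{4v}-\frac{b^2}{4v+2\eta}\Big)\,dv .$$

This is positive and decreasing in both $a$ and $b$. Thus $n_2>0$ and $p_2,q_2\ge0$, and (8) gives $\Delta(1)>0$.

**Step 3: from $z=1$ to $z\ge1$.** Define the odd function

$$\psi(u)=\int_0^\infty(1-\gamma t)\sin(ut)\,e^{-\gamma t}\,dt=\frac{u(u^2-\gamma^2)}{(u^2+\gamma^2)^2}.$$

For $U\sim N(z,\eta)$ we have $\mathbb E\sin(Ut)=\sin(zt)e^{-\eta t^2/2}$. Therefore

$$\Delta(z)=\mathbb E\,\psi(U)=\sqrt{\tfrac{2}{\pi\eta}}\;e^{-z^2/(2\eta)}\int_0^\infty\psi(u)\,e^{-u^2/(2\eta)}\sinh(zu/\eta)\,du .$$

For $z\ge1$, the ratio $\omega(u)=\sinh(zu/\eta)/\sinh(u/\eta)$ is nondecreasing on $u>0$, because $y\coth y$ is increasing. The function $\psi$ is negative on $(0,\gamma)$ and positive beyond $\gamma$. Hence $\psi(u)\omega(u)\ge\psi(u)\omega(\gamma)$ for all $u>0$, and

$$\Delta(z)\ge e^{(1-z^2)/(2\eta)}\,\omega(\gamma)\,\Delta(1)>0 .$$

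This proves the first assertion.

**Step 4: failure below one.** As $\gamma\uparrow1$, dominated convergence gives $\Delta(z)\to z(z^2-1)/(z^2+1)^2$. For $z<1$ this is negative, so $V_\gamma(z)$ is strictly increasing near $\gamma=1$. ∎

*Proof of Theorem 3.4.* Apply Lemmas 3.2 and 3.3 to $A/\operatorname{Tr}A$ and $B/\operatorname{Tr}B$, with $z/\sqrt\tau$ in place of $z$. ∎

### A.4 MFVI has a sharp coverage floor for data with the empirical covariance

*Proof of Theorem 3.5.* Put

$$A=\hat\Gamma^{1/2}S^*\hat\Gamma^{1/2},\qquad B=\hat\Gamma^{1/2}\Sigma\hat\Gamma^{1/2}.\tag{9}$$

By (1), $\tau\le1$. Theorem 3.4 gives $c(z)\ge F(z/\sqrt\tau)\ge F(z)$.

For sharpness, take designs with

$$\hat\Gamma=K_\rho=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top,\qquad 0<\rho<1.$$

Such designs exist, with centred columns, for every $N>P$. By Proposition 3.1, as $N\to\infty$,

$$c(z)\to\mathbb E\,h\Big(z^2\big(1-\rho+\rho Pg_1^2/\|g\|^2\big)\Big).$$

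Letting $\rho\to1$ and then $P\to\infty$ gives $\mathbb E\,h(z^2g_1^2)=F(z)$. This limit holds for every $z>0$. ∎

### A.5 The floor survives for fresh inputs

We first bound the trace of a regularised inverse Wishart matrix.

**Lemma A.1.** *Fix $N$. Let $Z$ be an $n\times k$ matrix of independent standard normal variables, with $n\le N$. Let $\Lambda$ be diagonal with entries $\Lambda_i>0$. Put $\delta_i=N/(N+\Lambda_i)$ and $\delta=\sum_i\delta_i$. If $m=n-1-\delta>0$, then*

$$\mathbb E\operatorname{Tr}(Z^\top Z+\Lambda)^{-1}\le\delta/m .$$

*Proof.* We use induction on $k$, for all $n\le N$ at once. The case $k=0$ is trivial. Put $G=(Z^\top Z+\Lambda)^{-1}$ and

$$m_i=n-2-(\delta-\delta_i)=m-(1-\delta_i).$$

Let $z_i$ be column $i$ of $Z$, and let the subscript $-i$ denote deletion of that coordinate. The Schur complement and Woodbury formulas give

$$1/G_{ii}=\Lambda_i+z_i^\top Hz_i,\qquad H=(I_n+Z_{-i}\Lambda_{-i}^{-1}Z_{-i}^\top)^{-1}.$$

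We claim that

$$\mathbb E\,G_{ii}\le\frac1{\Lambda_i+\max(m_i,0)}.\tag{10}$$

This is immediate if $m_i\le0$. So suppose $m_i>0$, which forces $n\ge3$.

The matrix $H$ is independent of $z_i$, and its law is invariant under orthogonal conjugation. Thus $z_i^\top Hz_i$ has the law of $\chi H_{11}$, where $\chi\sim\chi^2_n$ is independent of $H$.

Let $w^\top$ be the first row of $Z_{-i}$, and let $Z'$ consist of the other $n-1$ rows. The same two matrix formulas give

$$1/H_{11}=1+w^\top(Z'^\top Z'+\Lambda_{-i})^{-1}w .$$

By the induction hypothesis,

$$\mathbb E[1/H_{11}]\le1+\frac{\delta-\delta_i}{m_i}=\frac{n-2}{m_i}.$$

Since $\mathbb E[1/\chi]=1/(n-2)$, the variable $v=1/(\chi H_{11})$ has mean at most $1/m_i$. Now $G_{ii}$ has the law of $v/(1+\Lambda_iv)$, which is increasing and concave in $v$. Jensen's inequality proves (10).

Finally, $\delta_i\Lambda_i=N(1-\delta_i)$ and $m+\delta_i\le N$. Hence

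$$\delta_i(\Lambda_i+m_i)=m+(1-\delta_i)(N-m-\delta_i)\ge m .$$

Together with (10), this gives $\mathbb E\,G_{ii}\le\delta_i/m$. Summing over $i$ completes the induction. ∎

*Proof of Lemma 3.6.* Write $X=Z\Gamma^{1/2}$. Then

$$\operatorname{Tr}(\Gamma\Sigma)=\sigma^2\operatorname{Tr}(Z^\top Z+\lambda\Gamma^{-1})^{-1}.$$

Let $\delta$ be the sum of the concave function $s\mapsto Ns/(\lambda+Ns)$ over the eigenvalues of $\Gamma$. The diagonal of $\Gamma$ is a doubly stochastic average of its eigenvalues, so $\delta\le d$. After a rotation, Lemma A.1 with $n=N$ gives

$$\mathbb E\operatorname{Tr}(\Gamma\Sigma)\le\frac{\sigma^2d}{N-d-1}.\tag{11}$$

Next, $\operatorname{Tr}(\Gamma S^*)=\sigma^2\sum_p1/y_p$, where $y_p=(\lambda+(X^\top X)_{pp})/\Gamma_{pp}$. The map $y\mapsto(\sum_p1/y_p)^{-1}$ is concave, and $\sum_p1/\mathbb Ey_p=d/N$. Therefore

$$\mathbb E\,\frac1{\operatorname{Tr}(\Gamma S^*)}\le\frac{N}{\sigma^2d}.\tag{12}$$

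By Jensen's inequality, $\mathbb E\operatorname{Tr}(\Gamma S^*)\ge\sigma^2d/N$. This is the second inequality of the lemma. ∎

*Proof of Theorem 3.7(a).* Put $\tau=\operatorname{Tr}(\Gamma\Sigma)/\operatorname{Tr}(\Gamma S^*)$ and $s=\sqrt\tau/z$. The Cauchy–Schwarz inequality, with (11) and (12), gives $\mathbb E\sqrt\tau\le\kappa^{-1/2}$. Hence $\mathbb Es\le1/t$.

Condition on $X$. If $s\le1$, Theorem 3.4 gives $c(z)\ge F(1/s)$. By (2), $c$ is concave in $z$ and vanishes at zero. So if $s>1$, then

$$c(z)\ge c(\sqrt\tau)/s\ge1/(2s).$$

Suppose $t\ge4/3$. Let $L$ be the tangent at $s=1/t$ to the convex decreasing function $s\mapsto F(1/s)$. For $s\le1$ we have $L(s)\le F(1/s)$. For $s\ge1$, convexity places $L$ below the tangent at $3/4$, so

$$L(s)\le\frac2\pi\Big(\arctan\frac43+\frac{12}{25}-\frac{16}{25}s\Big)\le0.9-0.405s=\frac{1-(1-0.9s)^2}{2s}\le\frac1{2s}.$$

Thus $c(z)\ge L(s)$ for every $X$, and

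$$\bar c(z)\ge L(\mathbb Es)\ge L(1/t)=F(t).$$

For $t<4/3$, concavity of $\bar c$ gives $\bar c(z)\ge\frac{3t}4F(4/3)\ge0.44\,t$. ∎

*Proof of Theorem 3.7(b).* The lower bounds follow from part (a), since $\kappa\ge1-u-1/N$.

For the upper bound, let $0<u<1$, $P=\lfloor uN\rfloor$ and $\Gamma=K_\rho$. Then $d\le uN$. Write $X=Z\Gamma^{1/2}$, $x=\Gamma^{1/2}g$ and $e=\mathbf 1/\sqrt P$. Letting $\lambda\to0$ and then $\rho\to1$ gives

$$\frac{x^\top\Sigma x}{\sigma^2}\to g^\top(Z^\top Z)^{-1}g,\qquad \frac{x^\top S^*x}{\sigma^2}\to\frac{P\,(e^\top g)^2}{\|Ze\|^2}.$$

The first limit has Hotelling's law, the ratio of independent $\chi_P^2$ and $\chi^2_{N-P+1}$ variables. As $N\to\infty$ it tends to $u/(1-u)$ in probability, while $P/\|Ze\|^2\to u$. So $R(x)$ converges in law to $(1-u)g_1^2$. For every $z>0$, it follows that

$$\limsup_{N\to\infty}\underline c_N(u,z)\le F\big(z\sqrt{1-u}\big).$$

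Since $\underline c_N$ is nonincreasing in $u$, letting $u\uparrow1$ settles the case $u\ge1$. ∎

### A.6 Cold posteriors

*Proof of Corollary 4.1.* (a) If $z\sqrt T\ge\tan(\pi\beta/2)$, then $z\sqrt T\ge1$, and Theorem 3.5 gives coverage at least $\beta$. Otherwise, the designs of Section A.4 have coverage tending to $F(z\sqrt T)<\beta$.

(b) With $A$ and $B$ as in (9), the Gaussian fourth moment formula gives

$$T_{\rm ls}=\frac{\operatorname{Tr}A\operatorname{Tr}B+2\operatorname{Tr}(AB)}{(\operatorname{Tr}A)^2+2\operatorname{Tr}(A^2)}\ge\frac\tau3 .$$

Theorem 3.4 then gives coverage at least $F(z/\sqrt3)$.

For the designs of Section A.4, $T_{\rm ls}\to(P^2+2P)/(P^2+2\operatorname{Tr}K_\rho^2)$ as $N\to\infty$. This tends to $1/3$ as $\rho\to1$ and $P\to\infty$. The coverage therefore tends to $F(z/\sqrt3)$. ∎

*Proof of Proposition 4.2.* We use the normal tail bound $\Pr(|\xi|>y)\le1/(3y^2)$ for $y>0$ (DasGupta, 2000). Given $x$, the band misses with probability at most $x^\top\Sigma x/(3z^2\bar s^2)$. Average over $x$ and apply (1). ∎

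### A.7 Beyond Gaussian data

*Proof of Proposition 5.1.* Put $w=\theta-\mu$, so that $w\sim N(0,\Sigma)$ given $\mathcal D$. The form $x^\top S^*x/\bar s^2$ is a convex combination of the squares of the standardised nondegenerate coordinates of $x$. By concavity of $h$, one such coordinate $U_1$ satisfies

$$1-c(z)\le\Pr\big(|w^\top x|>z\bar s\,|U_1|\big).$$

Fix $w$ and orthonormalise $w^\top x$ against $U_1$ in $L^2$ to obtain $U_2$. If $w^\top x$ is a multiple of $U_1$, take an independent standard normal $U_2$ instead. Then $U=(U_1,U_2)$ is centred and log-concave with identity covariance, and

$$|w^\top x|\le(w^\top\hat\Gamma w)^{1/2}\,\|U\|.$$

Every such planar density is at most $e^{b-a\|u\|}$, for universal constants $a,b>0$ (Kim and Samworth, 2016). Integrating in polar coordinates gives $\Pr(|U_1|<r\|U\|)\le C_0r$ for all $r\ge0$. Hence

$$1-c(z)\le\frac{C_0\,\mathbb E(w^\top\hat\Gamma w)^{1/2}}{z\bar s}\le\frac{C_0}{z},$$

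by Jensen's inequality and (1). ∎

*Proof of Proposition 5.2.* With $\epsilon$ the noise vector, $w=\theta-\mu=\Sigma(\alpha\theta-\sigma^{-2}X^\top\epsilon)$. So $\mathbb E\,ww^\top=\Sigma$. By (1), the variable $r=w^\top\hat\Gamma w/(z^2\bar s^2)$ has mean at most $z^{-2}$.

Given $w$, the interval misses when $g^\top(r\,ee^\top-A)g>0$, for a unit vector $e$ and a positive semidefinite $A$ of trace one. Suppose $r\le1$. We show that the miss probability is at most $F(\sqrt r)$.

If $r\,ee^\top-A$ has no positive eigenvalue, the probability is zero. Otherwise it has exactly one, $\ell\le r$, and the remaining eigenvalues sum to $-(\ell+1-r)$. The negative part of the form is then a convex combination of the variables $(\ell+1-r)g_j^2$ with $j\ge2$. By concavity of $h$, the miss probability is at most

$$1-\mathbb E\,h\Big(\frac{\ell+1-r}{\ell}\,g_2^2\Big)\le1-\mathbb E\,h(g_2^2/r)=F(\sqrt r).$$

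Let $L$ be the tangent at $r=z^{-2}$ to the concave increasing function $F(\sqrt r)$. Then

$$L(1)=\frac2\pi\Big(\arctan\frac1z+\frac{z(z^2-1)}{2(z^2+1)}\Big).$$

By concavity this increases with $z\ge1$, and it exceeds one at $z=3.2$. So $L(r)$ bounds the conditional miss probability for $r>1$ as well. Averaging over $w$, the miss probability is at most $L(z^{-2})=F(1/z)=1-F(z)$. ∎
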